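# The cost of imperfect security against spoofed denial of service attacks: sharp bounds for route-based packet filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stopping every spoofed packet with route-based filters requires a filter at every transit node. We study how many filters are needed when a small fraction of attacks may succeed. We consider bidirectional $n$-node networks with single-path destination-based routing and routes of $n^{o(1)}$ nodes. For a fixed integer $D\ge4$ and fixed $\delta\in(0,1)$, we prove that the worst-case number of maximal filters needed to stop all but a fraction $\delta$ of attacks on networks of average degree at most $D$ is $(1+o(1))\ln(1/\delta)\,n/\log_{D-1}n$. The same formula holds if the guarantee is required for every attacker, or for every victim and forged address. For bounded average degree, filtering a node of degree $k\ge3$ with probability about $1-(k-1)^{-\theta}$ leaves every victim with at most $n^{1-\theta+o(1)}$ suspects per address. For every degree distribution of finite mean, the cost of this rule is worst-case optimal to first order as $\theta\to0$. We also give conditions under which semi-maximal filters are nearly as effective, and an example in which they are polynomially worse.

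*Keywords:* Combinatorial optimization; Route-based packet filtering; Spoofed denial of service attack; IP traceback; Random regular graph

## 1. Introduction

Denial of service attacks often conceal their origin by forging source addresses. Park and Lee [14] proposed to counter them with route-based filters, which discard a packet that arrives on a link inconsistent with the source it claims. In their simulations of the inter-domain Internet, filters at about 18% of the nodes stopped a large share of spoofed flows and confined the origin of the others to a few candidates. They connected this effect to the power-law topology of the Internet. Later studies of partial deployment, such as [7,13], also assess its benefit by simulation.

Armbruster, Smith and Park [3] studied filter placement as an optimization problem under *perfect security*, meaning that no forged packet is delivered. They proved that the problem is NP-hard. When all pairs communicate, they showed that a solution must contain every transit node and form a vertex cover. Because such deployments are large, they proposed to study imperfect security, and suggested limiting the total number of attacks, the number of attacks from one node, or the number of suspects facing a victim.

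Their proposal returns to the question raised by the experiments: how much protection can a small deployment provide, and which feature of the network sets its price? We answer this question in the worst case, for networks with bounded average degree and short routes. To first order, reducing the fraction of successful attacks to $\delta$ costs

$$\frac{\ln(1/\delta)}{\ln n}\sum_{v:\,\deg v\ge3}\ln(\deg v-1)$$

filters. This is an upper bound for all three objectives, both for fixed $\delta$ and for $\delta=n^{-\theta}$. It is attained on random regular networks in the first case, and for every degree distribution of finite mean as $\theta\to0$ in the second. Thus a vanishing fraction of the nodes can stop 99% of attacks whether or not the degrees follow a power law. What a power law contributes to the worst-case cost is a small mean *logarithm* of the degree.

The closest theoretical work known to us concerns hitting sets for paths. Uniform sampling to hit long paths is classical [15]. The order $n/\log n$ occurs in distance labeling of sparse graphs [2,9], where each node has its own set of hubs. For bounded maximum degree and fixed $\delta$, those ideas readily suggest the order of our upper bound. They do not give its constant, its dependence on the degrees, or the lower bounds. Our upper bound combines a Kraft-type inequality, of the kind familiar from percolation on trees [12], with a moment argument in the style of [10]. Our lower bounds require a count of nonbacktracking walks that avoid an arbitrary node set. The general count of Alon, Hoory and Linial [1] loses a factor $D/(D-1)$ in our leading constant, so we use a spectral argument instead. We must also show that the walks counted are actual routes.

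Section 2 gives the model and states the main theorems. Section 3 analyzes the placement rule for both types of filter. Section 4 proves the lower bounds, and Section 5 lists some open questions.

## 2. Problem description and main results

### 2.1. Network model

We use the model of [3] with a complete communication set and one route per pair. The network $G(N,A)$ is connected and simple, its links are bidirectional, and $n=|N|\ge3$. We write $\bar D$ for its average degree and put $\lambda=\ln n$.

The route from $o$ to $d$ is $P(o,d)$. Routing is *destination-based*, so the routes into $d$ form a spanning tree $\mathcal T_d$ rooted at $d$. Routes need not be shortest or symmetric. Let $L$ be the largest number of nodes on a route.

An *attack* is a triplet $(o,s,d)$ of distinct nodes, in which $o$ sends a packet to $d$ under the address $s$. Filters occupy a set $H\subseteq N$. A filter at $o$ always stops the attack. At a later node of $P(o,d)$, a *maximal* filter rejects the packet unless its arrival arc belongs to $P(s,d)$. A *semi-maximal* filter rejects it unless that arc belongs to some route from $s$. The attack *succeeds* if no filter stops it. Filters are maximal unless stated otherwise.

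### 2.2. Imperfect security

We consider three measures of a placement $H$:

- $\mu_1(H)$ is the fraction of all attacks that succeed;
- $\mu_2(H)$ is the maximum, over origins $o$, of the fraction of attacks from $o$ that succeed;
- $\mu_3(H)$ is the maximum, over pairs $(s,d)$, of the fraction of origins $o$ for which $(o,s,d)$ succeeds.

The last is the traceback measure of [14]: a victim that receives a forged packet has at most $(n-2)\mu_3(H)$ suspects. Clearly $\mu_1\le\min\{\mu_2,\mu_3\}$. Let $\mathrm{OPT}_i(\delta)$ be the least $|H|$ with $\mu_i(H)\le\delta$, and define

$$a(v)=\max\{1,\deg v-1\}.$$

**Theorem 1.** *Let $0<\theta\le1$. For every network there is a random placement $H$, whose distribution depends only on $\theta$ and the degrees, with the following property. For every destination-based routing, with probability at least $1-2/n$,*

$$|H|\le\sum_{v\in N}\bigl(1-a(v)^{-\theta}\bigr)+\frac{2\theta n}{\lambda}+\sqrt{n\lambda},$$

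*and for every pair $(s,d)$ at most $n^{1-\theta}Q^{\theta}$ origins succeed, where $Q=22\bar DL\lambda^3/\theta^2$.*

Call a sequence of routed networks *admissible* if $n\to\infty$, $\bar D$ is bounded and $L=n^{o(1)}$. We abbreviate "with probability tending to one" as a.a.s.

**Theorem 2.** *Fix an integer $D\ge4$, a number $\delta\in(0,1)$ and $i\in\{1,2,3\}$. Every admissible sequence with $\bar D\le D$ satisfies*

$$\mathrm{OPT}_i(\delta)\le(1+o(1))\,\frac{n\ln(1/\delta)}{\log_{D-1}n}.$$

*Equality holds a.a.s. for the random $D$-regular network with shortest-path routing, when ties are broken by lowest port number.*

Next, let $p=(p_k)_{k\ge1}$ be a probability distribution with finite mean. An admissible sequence has *profile* $p$ if, for each $k$, its fraction of nodes of degree $k$ tends to $p_k$. Fix $i\in\{1,2,3\}$. For $0<\theta<1$, let $f_p(\theta)$ be the supremum of $\limsup \mathrm{OPT}_i(n^{-\theta})/n$ over sequences with profile $p$. Put

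$$\varphi_p(\theta)=\sum_{k\ge3}p_k\bigl(1-(k-1)^{-\theta}\bigr).$$

**Theorem 3.** *For each $i\in\{1,2,3\}$ the following hold.*

(i) *$f_p(\theta)\le\varphi_p(\theta)$.*

(ii) *$\displaystyle\lim_{\theta\to0}f_p(\theta)/\theta=\sum_{k\ge3}p_k\ln(k-1)$.*

(iii) *For all $\gamma,\theta_0\in(0,1)$ there is $D_0$ such that, if $p$ is supported on $k\ge D_0$ and $\theta\le\theta_0$, then*

$$1-\varphi_p(\theta)\le1-f_p(\theta)\le(1+\gamma)\bigl(1-\varphi_p(\theta)\bigr).$$

For example, the power law $p_k\propto k^{-2.2}$ has mean about 3.75, and its limit in (ii) is about 0.28. For 4-regular networks the limit is $\ln3\approx1.10$.

**Remark 4.** Some restriction on route length is necessary. On a chain, an unfiltered node between $s$ and $d$ can always impersonate $s$, so $\Omega(n)$ filters are needed for any fixed $\delta<1/3$. It is also necessary that the victim use the address it observes. Every unfiltered transit node of $\mathcal T_d$ can attack $d$ under *some* address [3, Lemma 4], and there are $\Omega(n)$ transit nodes when the maximum degree is bounded.

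## 3. A placement strategy for arbitrary networks

### 3.1. Degree-based sampling

Fix a pair $(s,d)$, and delete the arcs of $P(s,d)$ from $\mathcal T_d$. This leaves a forest $F$ whose roots are the nodes of $P(s,d)$. Every node $v$ has at most $\deg v-1\le a(v)$ children in $F$. Indeed, the parent of $v$ in $\mathcal T_d$ is not a child if $v\ne d$, and the predecessor of $d$ on $P(s,d)$ is not a child of $d$ in $F$.

Suppose that $u$ is $o$ or an ancestor of $o$ in $F$. Let $N(o,u)$ consist of $o$ and the later nodes on the path from $o$ to $u$ at which a filter would reject the arrival arc. Write $N(o)$ for this set when $u$ is the root. An attack $(o,s,d)$ can succeed only if $N(o)\cap H=\emptyset$. For maximal filters, $N(o,u)$ is the entire path.

Given weights $b(v)\ge1$, define

$$w(o,u)=\prod_{v\in N(o,u)}\frac1{b(v)},\qquad W(u)=\sum_o w(o,u),$$

where the sum runs over $u$ and its descendants. Call a child $c$ of $u$ *accepted* or *rejected* according to how a filter at $u$ treats the arc $(c,u)$. Then

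$$W(u)=\frac1{b(u)}\Bigl(1+\sum_{c\text{ rejected}}W(c)\Bigr)+\sum_{c\text{ accepted}}W(c).\tag{1}$$

**Sampling rule.** Given $\theta\in(0,1]$ and a cap $B\ge1$, place a filter at every node with $b(v)>B$. Place a filter at every other node independently with probability $1-b(v)^{-\theta}$.

**Lemma 5.** *Suppose that $W(u)\le W^*$ for all $s$, $d$ and $u$. With probability at least $1-1/n$, the sampling rule leaves at most*

$$n^{1-\theta}\bigl(11LBW^*\lambda/\theta\bigr)^\theta$$

*successful origins for every pair $(s,d)$.*

**Proof.** Fix $(s,d)$, and let $Z$ count the nodes $o$ with $N(o)\cap H=\emptyset$. Put $k=\lceil3\lambda/\theta\rceil\le4\lambda/\theta$. Take any nodes $o_1,\dots,o_j$ with $0\le j<k$. Let $E$ be the event that $N(o_1),\dots,N(o_j)$ all avoid $H$, and assume that $E$ has positive probability.

Let $U$ be the union of $P(s,d)$ and the paths in $F$ from $o_1,\dots,o_j$ to their roots. Then $|U|\le kL$. For any node $o$, let $u(o)$ be the first node of $U$ on its path to the root. The filter decisions at nodes preceding $u(o)$ are independent of $E$. The decision at $u(o)$ is also independent of $E$, unless $u(o)$ lies in one of the sets $N(o_1),\dots,N(o_j)$, in which case $b(u(o))\le B$. Therefore

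$$\Pr\bigl(N(o)\cap H=\emptyset\mid E\bigr)\le\bigl(B\,w(o,u(o))\bigr)^\theta.$$

Moreover, $\sum_o w(o,u(o))\le\sum_{u\in U}W(u)\le kLW^*$. By concavity of $x^\theta$,

$$\mathbb E[Z\mid E]\le n^{1-\theta}(kLBW^*)^\theta=:m.$$

Expanding $Z^k$ as a sum over $k$-tuples and summing over one coordinate at a time gives $\mathbb E Z^k\le m^k$. Hence $\Pr(Z>e^\theta m)\le e^{-\theta k}\le n^{-3}$. The lemma follows from a union bound over $(s,d)$, since $ek\le11\lambda/\theta$. □

**Proof of Theorem 1.** Use the sampling rule with

$$b(v)=(1+1/\lambda)\,a(v),\qquad B=2\bar D\lambda/\theta.$$

Every child is rejected. If all children of $u$ satisfy $W(c)\le\lambda$, then (1) gives

$$W(u)\le\frac{1+a(u)\lambda}{(1+1/\lambda)a(u)}\le\lambda.$$

By induction from the leaves we may take $W^*=\lambda$, and Lemma 5 gives the bound on successful origins.

A node with $b(v)>B$ has degree above $\bar D\lambda/\theta$, so there are at most $\theta n/\lambda$ such nodes. Also, $1-b(v)^{-\theta}\le1-a(v)^{-\theta}+\theta/\lambda$. Thus

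$$\mathbb E|H|\le\sum_v\bigl(1-a(v)^{-\theta}\bigr)+2\theta n/\lambda.\tag{2}$$

By Hoeffding's inequality, $|H|$ exceeds its mean by more than $\sqrt{n\lambda}$ with probability at most $n^{-2}$. □

**Proof of Theorem 3(i).** Apply Theorem 1 with a fixed $\theta'\in(\theta,1)$. This gives a placement of at most $(\varphi_p(\theta')+o(1))n$ filters with $\mu_1\le\mu_3\le n^{-\theta'+o(1)}$. By Markov's inequality, only $o(n)$ origins succeed in more than a fraction $n^{-\theta}$ of their attacks. Filtering these origins as well makes all three measures at most $n^{-\theta}$. Now let $\theta'\downarrow\theta$. □

### 3.2. A fixed fraction of attacks

For fixed $\delta$, the last argument is too wasteful for $\mu_2$, since we can afford only $o(n/\lambda)$ additional filters. We instead remove the dependence between attacks that share an origin.

**Proposition 6.** *For fixed $\delta\in(0,1)$, every admissible sequence and each $i\in\{1,2,3\}$,*

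$$\mathrm{OPT}_i(\delta)\le\frac{\ln(1/\delta)}{\lambda}\sum_v\ln a(v)+o(n/\lambda).$$

**Proof.** Fix $\gamma>0$ and draw $H$ as in Theorem 1 with $\theta=(1+\gamma)\ln(1/\delta)/\lambda$. Then $(Q/n)^\theta\to\delta^{1+\gamma}$, and $1-a(v)^{-\theta}\le\theta\ln a(v)$. Since $\sum_v\ln a(v)=O(n)$ and $\gamma$ is arbitrary, this settles $i=1$ and $i=3$.

For $i=2$, let $I(o)$ be the set of nodes that lie on $P(o,d)$ for more than a fraction $1/(L\lambda^4)$ of the destinations $d$. Then $o\in I(o)$ and $|I(o)|\le L^2\lambda^4$. Call a node *popular* if it belongs to more than $L^2\lambda^6$ of these sets. There are at most $n/\lambda^2$ popular nodes, and we filter all of them.

Call an attack *open* if $N(o)$ contains no popular node and no node with $b(v)>B$. Only open attacks can now succeed. For an open attack, let $v$ be the last node of $N(o)$ that lies in $I(o)$. Let $N'$ be the part of $N(o)$ after $v$, and put $w'=\prod_{x\in N'}1/b(x)$. If $u$ is the root above $v$, then $w'\le B\,w(v,u)$.

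For fixed $(s,d)$, each $v$ arises from at most $L^2\lambda^6$ origins. The sum of $w(v,u)$ over all $v$ is the sum of $W(u)$ over the roots, which is at most $L\lambda$. Hence the sum of $w'$ over the open attacks with this pair $(s,d)$ is at most

$$Q_1=BL^3\lambda^7=n^{o(1)}.$$

Call an open attack *heavy* if $w'>\lambda^3Q_1/n$. There are at most $n/\lambda^3$ heavy attacks per pair. So for all but $O(n/\lambda^2)$ origins, at most a fraction $1/\lambda$ of their attacks are heavy.

Let $X_o$ be the fraction of attacks from $o$ that are open, are not heavy, and have $N'\cap H=\emptyset$. Then

$$\mathbb EX_o\le(\lambda^3Q_1/n)^\theta=\delta^{1+\gamma}+o(1).$$

Each set $N'$ has at most $L$ nodes, all outside $I(o)$. It therefore meets the corresponding set of at most a fraction $\lambda^{-4}$ of the attacks from $o$. Disjoint sets give independent events, so $\operatorname{Var}X_o\le\lambda^{-4}$. By Chebyshev's inequality, $X_o>\mathbb EX_o+1/\lambda$ with probability at most $\lambda^{-2}$.

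It follows that the expected number of origins whose success fraction exceeds $\delta$ is $O(n/\lambda^2)$. Filtering them gives $\mu_2\le\delta$. By (2), the expected total number of filters is at most $\theta\sum_v\ln a(v)+O(n/\lambda^2)$. □

This proves the upper bound in Theorem 2. Indeed, for $D\ge4$ every node satisfies

$$\ln a(v)\le\ln(D-1)+\frac{\deg v-D}{D-1}.$$

For $\deg v\ge2$ this is concavity of the logarithm, and for $\deg v=1$ it follows from $\ln(D-1)\ge1$. Summing gives $\sum_v\ln a(v)\le n\ln(D-1)$ whenever $\bar D\le D$.

### 3.3. Semi-maximal filters

Call a routing *source-consistent* if, for all $s$ and $v$, the routes from $s$ that enter $v$ all do so on the same arc. Routing along unique shortest paths has this property.

**Proposition 7.** *Suppose that the routing is source-consistent and the filters are semi-maximal. For every $\beta\ge1$ and $\theta\in(0,1]$, there is a placement of at most*

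$$\sum_v\bigl(1-(\beta a(v))^{-\theta}\bigr)+\theta n/\lambda+\sqrt{n\lambda}$$

*filters that leaves at most $n^{1-\theta}\bigl(11\beta\bar DL\lambda^2e^{L/\beta}/\theta^2\bigr)^\theta$ successful origins for every pair $(s,d)$.*

**Proof.** Use $b(v)=\beta a(v)$ and $B=\beta\bar D\lambda/\theta$. Each node has at most one accepted child. Suppose that $X\ge1$ bounds $W(c)$ for all children $c$ of $u$. If one child is accepted, then (1) gives

$$W(u)\le X+\frac{1+(a(u)-1)X}{\beta a(u)}\le(1+1/\beta)X.$$

If none is accepted, it gives $W(u)\le2X/\beta\le(1+1/\beta)X$. Hence we may take $W^*=(1+1/\beta)^L\le e^{L/\beta}$. Apply Lemma 5 and bound $|H|$ as in Theorem 1. □

Suppose in addition that $\bar D\le D$ and $L\le C\lambda$, for constants $D\ge4$ and $C\ge1$. Take $\beta=C\ln D$, so that $e^{L/\beta}\le n^{1/\ln D}$. For fixed $\delta$, Proposition 7 then achieves $\mu_1\le\mu_3\le\delta$ with at most

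$$(1+o(1))\,\frac{\ln(D-1)+\ln(C\ln D)}{1-1/\ln D}\cdot\frac{n\ln(1/\delta)}{\lambda}$$

semi-maximal filters. For fixed $C$, the ratio of this bound to that of Theorem 2 tends to one as $D\to\infty$.

**Remark 8.** Under perfect security and complete communication, the two filter types need the same number of nodes [3, Proposition 7]. Under imperfect security with long routes they can differ polynomially.

Let $N=\{1,\dots,m\}^2$. Make each row a chain, and link $(i,j)$ to $(j,i)$ for $i\ne j$. Route from $(i,x)$ to $(j,y)$ along row $i$ to $(i,j)$, across to $(j,i)$, and then along row $j$. If $i=j$, stay in the row. This routing is destination-based and source-consistent, and the maximum degree is three.

Consider $o=(i,x)$, $d=(j,y)$ and $s=(k,z)$ with $i\ne j$, $k<x<j$ and $k<i<y$. These conditions hold for a fraction $1/20-o(1)$ of all attacks. Every row arc of $P(o,d)$ is then used by some route from $s$, so only semi-maximal filters at $o$ or $(j,i)$ can stop the attack. Thus $\mu_1\ge1/20-2|H|/n-o(1)$, and $\Omega(n)$ semi-maximal filters are needed for fixed $\delta<1/20$.

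In contrast, place a maximal filter at every $\lceil\delta m/4\rceil$-th node of each row. This stops every attack with $i,j,k$ distinct and $|x-j|>\delta m/4+1$, because $P(s,d)$ avoids row $i$. Hence $O(\sqrt n)$ maximal filters give $\mu_1\le\delta$.

## 4. Networks that are hardest to protect

Call a route *clear* if none of its nodes is in $H$. If $P(o,d)$ is clear, then every attack $(o,s,d)$ succeeds. Thus

$$\mu_1(H)\ge\frac{\text{number of clear routes}}{n(n-1)}.\tag{3}$$

All our lower bounds use (3). They therefore apply to all three measures, and to any device that acts only on packets visiting its own node.

### 4.1. Random regular networks

Fix $D\ge3$, let $Dn$ be even, and put $\ell=\log_{D-1}n$. Give every node $D$ numbered ports and pair all ports uniformly at random. Conditioned on being simple, the result is the random $D$-regular network. The conditioning event has probability bounded away from zero, so properties that hold a.a.s. for the pairing also hold a.a.s. for the network (see [4]).

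A walk is *nonbacktracking* if it never immediately reverses an arc. All walks below are nonbacktracking. Let $\Pi$ be the transition operator of the nonbacktracking random walk on arcs. Means and $L^2$ norms refer to the uniform distribution on arcs, which $\Pi$ preserves. The following facts hold a.a.s.

- **(F1)** The diameter is at most $\ell+\log_{D-1}\lambda+O(1)$ [5].
- **(F2)** All but $o(n^2)$ pairs are at distance at most $\ell+\frac12\log_{D-1}\lambda$ [4, Theorem 1.1].
- **(F3)** There are constants $C$ and $\rho<1$, depending only on $D$, such that $\|\Pi^jg\|\le C\rho^j\|g\|$ for all $j\ge1$ and all $g$ of mean zero.

For (F3), Friedman's theorem [8] bounds every nontrivial adjacency eigenvalue $\nu$ by $2\sqrt{D-1}+o(1)$ in absolute value. By [11, Proposition 3.1], the restriction of $(D-1)\Pi$ to functions of mean zero is unitarily similar to a block-diagonal matrix. Each block is either $\pm1$ or a triangular $2\times2$ matrix. In the latter case its diagonal entries are the roots of $x^2-\nu x+D-1$, and its off-diagonal entry has modulus below $2(D-1)$. The roots have modulus at most $\sqrt{D-1}+o(1)$, which gives (F3).

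### 4.2. Walks that avoid the filters

A *$(T,M)$-core* for $H$ is a nonempty set $\mathcal C$ of arcs with no end in $H$ that has the following property. Every arc of $\mathcal C$ has at least $M$ continuations by $T$ further arcs that avoid $H$ and finish with an arc of $\mathcal C$. We construct cores first when filters are scarce, and then when the degree is large.

**Lemma 9.** *Fix $D\ge3$ and $\gamma\in(0,1)$. There is $\varepsilon_0>0$ with the following property. Suppose that (F3) holds, $1/n\le\varepsilon\le\varepsilon_0$ and $T=\lceil\varepsilon^{-3/4}\rceil$. Then every $H$ with $|H|\le\varepsilon n$ has a $(T,M)$-core that contains at least a fraction $1-\varepsilon T$ of all arcs, where*

$$M=\bigl\lceil\bigl(1-(1+2\gamma)\varepsilon T\bigr)(D-1)^T\bigr\rceil.$$

**Proof.** Let $g$ be the indicator of the arcs whose head is in $H$, and put $h=\sum_{j=1}^T\Pi^jg$. Thus $h(e)$ is the expected number of visits to $H$ in the $T$ steps following $e$. The mean of $h$ is at most $\varepsilon T$, and by (F3) its variance is $O(\varepsilon)$.

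Put $\xi=\gamma\varepsilon T\ge\gamma\varepsilon^{1/4}$. Let $Y$ initially consist of the arcs that have an end in $H$ or satisfy $h(e)>\varepsilon T+\xi$. By Chebyshev's inequality, the density of $Y$ is at most $2\varepsilon+O(\varepsilon/\xi^2)=O(\varepsilon^{1/2})$. This is at most $\xi/8$ when $\varepsilon_0$ is small.

Now add arcs to $Y$ one at a time, for as long as some $e\notin Y$ has $(\Pi^T\mathbf 1_Y)(e)>\xi$. Suppose that the density reaches $\xi/4$, and stop at that moment. The density is then at most $\xi/2$, since $1/(Dn)\le\xi/4$. The added arcs have density at least $\xi/8$, and on each of them $\Pi^T\mathbf 1_Y$ exceeds its mean by at least $\xi/2$. Chebyshev's inequality and (F3) give

$$\frac\xi8\le\frac{C^2\rho^{2T}(\xi/2)}{(\xi/2)^2}.$$

This is false for small $\varepsilon_0$, because $\rho^{2T}$ decays faster than every power of $\varepsilon$.

The process therefore ends with density below $\xi/4$. From any arc outside $Y$, the next $T$ steps visit $H$ with probability at most $\varepsilon T+\xi$, and end in $Y$ with probability at most $\xi$. The complement of $Y$ is the required core. □

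**Lemma 10.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Fix $D\ge3$ and $\sigma\in(0,1]$ with $\sigma D\ge C_\gamma\ln(2e/\sigma)$. Then a.a.s. every $H$ with $|N\setminus H|\ge\sigma n$ has a $(1,M)$-core of at least $\sigma n/2$ arcs, where $M=\lceil(1-\gamma)\sigma D\rceil$.*

**Proof.** Put $\alpha=\gamma/7$. Fix sets $X\subseteq S$ with $|S|=\sigma n$ and $|X|=\alpha\sigma n$; rounding does not affect the estimates. Examine the $t=D|X|$ ports of $X$ in turn, revealing each partner if it is not yet known.

Given the past, the partner lies in $S$ with probability at least $(1-2\alpha)\sigma$. (A partner that is already known lies in $X$.) A new link inside $X$ appears with probability at most $2\alpha\sigma$. By Chernoff's bound, except with probability $2\exp(-c_\gamma\sigma^2Dn)$ for some $c_\gamma>0$, at least $(1-3\alpha)\sigma t$ of the ports have partners in $S$ and at most $3\alpha\sigma t$ links lie inside $X$. In that case at least $(1-6\alpha)\sigma D|X|$ links inside $S$ touch $X$. There are at most $(2e/\sigma)^{\sigma n}$ pairs $(S,X)$, so for large $C_\gamma$ this holds a.a.s. for all of them.

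Given $H$, choose such a set $S\subseteq N\setminus H$. Repeatedly delete from $S$ a node with fewer than $(1-6\alpha)\sigma D$ remaining neighbors. The preceding property prevents $\alpha\sigma n$ deletions. So at least $\sigma n/2$ nodes remain, and they induce a subgraph of minimum degree at least $(1-6\alpha)\sigma D\ge(1-\gamma)\sigma D+1$. Its arcs form the core. □

### 4.3. Polynomial reductions in the number of attacks

The walks in a core may be a polynomially small fraction of all walks. It is therefore not enough to know that most walks are shortest paths. We need a bound that holds locally along every walk.

**Lemma 11.** *Fix $D\ge3$, $T\ge1$, $M\ge2$, $c>0$ and $\kappa<(\log_{D-1}M)/T$. A.a.s., every $H$ that has a $(T,M)$-core of at least $cn$ arcs leaves at least $n^{1+\kappa}$ clear routes, under every shortest-path routing.*

**Proof.** Choose $\eta\in(0,1/4)$ with $(1-2\eta)(\log_{D-1}M)/T>\kappa$. Put $\ell_1=\lfloor(1-2\eta)\ell\rfloor$ and $r=\lfloor\eta\ell\rfloor$. Call a walk *sound* if it is the unique shortest path between its ends. Call it *critical* if it is not sound but all its proper prefixes are.

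*Step 1: collisions.* Run breadth-first search from a node $x$ in the pairing, revealing all links at nodes of depth less than $\ell_1$. A *collision* is a newly revealed link that leads to a node already discovered. For a discovered node $u$, let $Y_u$ consist of $u$ and its descendants at most $r$ levels below it.

The search has $O(n^{1-2\eta})$ steps, and $|Y_u|=O(n^\eta)$. Each of the $O(n^\eta)$ steps taken from $Y_u$ is a collision with conditional probability $O(n^{-2\eta})$. Any step leads to an already discovered node of $Y_u$ with conditional probability $O(n^{\eta-1})$. So the conditional probabilities of a collision touching $Y_u$ always sum to $O(n^{-\eta})$.

With $t=\lceil3/\eta\rceil$, the probability of $t$ such collisions is $O(n^{-\eta t})=O(n^{-3})$. Take a union bound over $x$ and the rank of $u$ in the search. A.a.s., every $Y_u$ in every search is touched by fewer than $t$ collisions.

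Also, a collision occurs while processing depths less than $r$ with probability $O(n^{2\eta-1})$. Hence a.a.s. all but $o(n)$ nodes $x$ are *good*, meaning that every walk of length at most $r$ from $x$ is sound.

*Step 2: critical extensions.* Let $w$ be a sound walk from $x$ to $u$. We claim that $w$ has at most $4t$ critical extensions that add at most $r$ arcs and have total length at most $\ell_1$.

Let $(v,y)$ be the last arc of such an extension. Sound walks from $x$ are paths of the search tree, so $v\in Y_u$. If the link $vy$ is a collision, charge the extension to it. Otherwise $y$ is a child of $v$, so $y\in Y_u$ and the extension is a shortest path. Another shortest path to $y$ must exist. Its last link differs from $vy$, because the path to $v$ is sound. That link is a collision touching $Y_u$, and we charge the extension to it. Each collision is charged at most twice in each of the two ways, which proves the claim.

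*Step 3: counting.* Now fix $H$ and its core, and select exactly $M$ valid continuations for each core arc. Start from a core arc with a good tail. In each of $J=\lfloor(\ell_1-1)/T\rfloor$ stages, append one of the $M$ selected continuations uniformly at random. Put $R=\lfloor(r-1)/T\rfloor$.

The walk is sound through stage $R$. For $j>R$, condition on a sound walk at the end of stage $j-R$. If soundness first fails during stage $j$, then the walk follows one of at most $4t$ critical extensions. Such an extension prescribes the choices in stages $j-R+1,\dots,j-1$, so it is followed with probability at most $M^{1-R}$. The total probability of failure is thus at most $4tJM^{1-R}=o(1)$.

Each of at least $cn-o(n)$ starting arcs therefore yields at least $M^J/2$ sound walks that avoid $H$. These walks are distinct clear routes. By the choice of $\eta$, their number exceeds $n^{1+\kappa}$ for large $n$. □

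**Proposition 12.** *Let $\gamma\in(0,1)$, and consider either of the following settings, with $D$ and $\theta>0$ fixed.*

(a) *$D\ge3$, $\theta$ is sufficiently small in terms of $D$ and $\gamma$, and $|H|\le(1-\gamma)\theta\ln(D-1)\,n$.*

(b) *$\theta\le\theta_0<1$, $D$ is sufficiently large in terms of $\gamma$ and $\theta_0$, and $|N\setminus H|\ge(1+\gamma)(D-1)^{-\theta}n$.*

*There is $\zeta>0$ such that a.a.s. every such $H$ leaves at least $n^{2-\theta+\zeta}$ clear routes, under every shortest-path routing.*

**Proof.** By Lemma 11, it suffices to find cores of linear size with $M\ge2$ and $(\log_{D-1}M)/T>1-\theta$.

In (a), apply Lemma 9 with $\varepsilon=(1-\gamma)\theta\ln(D-1)$ and with $\gamma/3$ in place of $\gamma$. Since $\varepsilon T\to0$ as $\theta\to0$, for small $\theta$ we obtain

$$\frac{\log_{D-1}M}{T}\ge1-\frac{(1+\gamma)\varepsilon}{\ln(D-1)}=1-(1-\gamma^2)\theta.$$

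In (b), put $\sigma=(1+\gamma)(D-1)^{-\theta}$. We may assume that $\sigma\le1$. We have $\sigma D\ge(D-1)^{1-\theta_0}$ and $\ln(2e/\sigma)\le\ln(2eD)$. So for large $D$, Lemma 10 applies with $\gamma/(2+2\gamma)$ in place of $\gamma$. It gives $M\ge(1+\gamma/2)(D-1)^{1-\theta}$. □

**Proof of Theorem 3(ii) and (iii).** Fix $K$, $\gamma$ and $\theta$. Let $m\to\infty$, and let $K_m\to\infty$ sufficiently slowly. For each $3\le k\le K_m$ with $p_k>0$, take a connected $k$-regular *block* with $2\lfloor p_km/2\rfloor$ nodes and diameter $O(\log m)$. For $k\le K$, choose the block to satisfy the conclusion of Proposition 12 whenever its hypotheses hold.

Add one hub. Join it to one node of every block, to $\lfloor p_1m\rfloor$ new leaves, and to both ends of $\lfloor p_2m/2\rfloor$ new disjoint links. With shortest-path routing, this is an admissible sequence with profile $p$ and $n=(1+o(1))m$. Routes between two nodes of a block stay in that block.

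Each block with $k\le K$ has $\Theta(n)$ nodes. By (3), a placement with $\mu_1\le n^{-\theta}$ must therefore violate the size condition of Proposition 12 in every such block. For sufficiently small $\theta$, part (a) gives

$$f_p(\theta)\ge(1-\gamma)\,\theta\sum_{k=3}^Kp_k\ln(k-1).$$

On the other hand, $f_p(\theta)\le\varphi_p(\theta)\le\theta\sum_{k\ge3}p_k\ln(k-1)$. Letting $\theta\to0$, and then $K\to\infty$ and $\gamma\to0$, proves (ii).

Under the hypotheses of (iii), part (b) gives

$$1-f_p(\theta)\le(1+\gamma)\sum_{k=D_0}^Kp_k(k-1)^{-\theta}+\sum_{k>K}p_k.$$

Letting $K\to\infty$ gives the upper bound in (iii), and the lower bound is (i). □

### 4.4. The exact constant for a fixed fraction of attacks

Lemma 11 counts only routes somewhat shorter than $\ell$. For Theorem 2 we must control typical routes. Assume from now on that each node forwards through its lowest-numbered port that leads closer to the destination. Put

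$$j_2=\lfloor\ell-5\log_{D-1}\lambda\rfloor,\qquad j_1=j_2-\lceil2\log_{D-1}\lambda\rceil.$$

Let $m_1=D(D-1)^{j_1-1}=\Theta(n/\lambda^7)$ be the number of walks of length $j_1$ from a node.

**Lemma 13.** *A.a.s., all but $o(nm_1)$ of the $nm_1$ walks of length $j_1$ are the final segment of at least $(1-o(1))n/m_1$ routes.*

**Proof.** Work in the pairing. Fix $d$ and a walk $w$ of length $j_1$ *from* $d$, specified by its choices of ports. Reveal all links at nodes whose distance from $d$ is less than $j_2$. Call $w$ *clean* if all its extensions to length $j_2$ are sound. This property is determined by the revealed links.

A specified walk of length $j_2$ repeats a node with probability $O(\lambda^2/n)$. If it has no repeated node but is not sound, then two of its nodes are joined by a path of length at most $j_2$ that uses none of its links and is internally disjoint from it. The expected number of such paths is $O(\lambda^2(D-1)^{j_2}/n)=O(\lambda^{-3})$. Since $w$ has $O(\lambda^2)$ extensions, it is clean with probability $1-O(1/\lambda)$.

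Let $\Omega$ be the set of unrevealed ports at distance $j_2$ from $d$, and put $q=(D-1)^{j_2-j_1+1}$. Then $|\Omega|\le qm_1$. If $w$ is clean, its extensions end at nodes that hold exactly $q$ ports of $\Omega$. Any route to $d$ that enters one of these ports finishes with the reverse of $w$.

For $h\in\Omega$, let $Y_h$ count the origins whose route to $d$ enters port $h$. Permuting the ports of $\Omega$ in the unrevealed pairing preserves its distribution. It also preserves all distances to $d$, and the port chosen by every node farther than $j_2$ from $d$. Hence the variables $Y_h$ are exchangeable.

Condition on the revealed links and on the multiset of the values $Y_h$. When (F1) holds, this multiset satisfies

$$\sum_hY_h\ge n-O(n/\lambda^5),\qquad\max_hY_h=O(\lambda^6).$$

For any such multiset and clean $w$, the total $X$ over the $q$ ports of $w$ is the sum of a sample drawn without replacement. Consequently

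$$\mathbb EX\ge(1-o(1))\,n/m_1=\Theta(\lambda^7),\qquad\operatorname{Var}X\le\bigl(\max_hY_h\bigr)\,\mathbb EX.$$

By Chebyshev's inequality, $X\ge(1-\lambda^{-1/4})\mathbb EX$ with probability $1-O(\lambda^{-1/2})$. The expected fraction of pairs $(d,w)$ that fail while (F1) holds is therefore $o(1)$, and Markov's inequality finishes the argument. □

**Proof of Theorem 2.** The upper bound was proved in Section 3.2, and it applies to the random regular network by (F1). For the lower bound, fix $0<c<\ln(1/\delta)$, and choose $\gamma\in(0,1)$ with $e^{-(1+2\gamma)c}>\delta$. Assume (F1)–(F3) and the conclusion of Lemma 13. Let $H$ be any set with $|H|\le\varepsilon n$, where $\varepsilon=c/\ell$.

In Lemma 9 we have $T=O(\ell^{3/4})$ and $\varepsilon T\to0$. A uniformly chosen walk of length $j_1$ therefore avoids $H$ with probability at least

$$(1-\varepsilon T)\bigl(1-(1+2\gamma)\varepsilon T\bigr)^{\lceil j_1/T\rceil}\ge e^{-(1+2\gamma)c}-o(1).$$

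By Lemma 13, at least $(e^{-(1+2\gamma)c}-o(1))n^2$ routes avoid $H$ along their last $j_1$ arcs.

By (F2), we may discard the $o(n^2)$ routes longer than $\ell+\frac12\log_{D-1}\lambda$. Any remaining route that is not clear has a filter among its first $O(\ln\lambda)$ nodes. The number of walks of length at most $\ell+\frac12\log_{D-1}\lambda$ with a given node in a given position is $O(n\sqrt\lambda)$. So the number of these routes is

$$O\bigl(|H|\,n\sqrt\lambda\,\ln\lambda\bigr)=o(n^2).$$

Now (3) gives $\mu_1(H)\ge e^{-(1+2\gamma)c}-o(1)>\delta$. Hence a.a.s. $\mathrm{OPT}_i(\delta)>cn/\ell$ for each $i$. Since $c<\ln(1/\delta)$ was arbitrary, the theorem follows. □

## 5. Summary and future research

On networks with bounded average degree and routes of $n^{o(1)}$ nodes, tolerating any fixed fraction of attacks reduces the number of maximal filters needed to $O(n/\log n)$. We have found the exact worst-case constant for each integer bound $D\ge4$ on the average degree, and it is the same for the total, per-origin and traceback objectives. For polynomial reductions $n^{-\theta}$, the worst-case cost as $\theta\to0$ is governed by the mean logarithm of the degree. For the total and traceback objectives, these bounds are achieved by a rule that needs no knowledge of the routes. Since the lower bounds count routes that meet no filter at all, stronger checks at the deployed nodes cannot improve these constants.

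Several questions remain. We have not determined $f_p(\theta)$ for small degrees and intermediate $\theta$. As $\theta\to1$, this problem resembles that of breaking a sparse graph into small components [6]. Our results also concern the worst case. The networks used for general profiles separate the degree classes, and a network whose hubs carry most routes may need far fewer filters. Finally, it would be useful to find the exact constant for semi-maximal filters at fixed degree, and to treat multi-path routing, where a filter must accept more arrival arcs.
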